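# Recoverability of Tensor Attention Priors: Exact Rates and Arbitrary Sampling Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**—Radio maps and ocean sound speed fields must be reconstructed from few measurements. FieldFormer does this with a nonlinear, over-complete Tucker model whose core is generated by attention. Its recoverability theorem counts parameters, so it needs about $I_0^2$ samples on a cubic grid of side $I_0$, and it covers only uniformly sampled entries. We replace the parameter count by $\gamma$, the normalized product of the Frobenius norms of the core and the factors. For bounded activations and $m$ random sensors that read entries, fibers or blocks, we bound the generalization error by a constant times $(\gamma n/m)^{1/3}+(\gamma^2/m)^{1/4}$, where $n$ is the sum of the side lengths of the sensor grid. This bound has no logarithmic factor and does not depend on the size or sparsity of the core. Over the norm-bounded class, no estimator and no non-adaptive sensor placement improves its order. We then treat every deterministic pattern, sparse or dense. For fixed $\gamma$, consistent noiseless recovery is possible exactly when the relative volume $\mu$ of the largest unobserved combinatorial box tends to zero. The error is $O(\gamma/\sqrt{\log(1/\mu)})$, and some patterns attain this order.

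## I. Introduction

Wireless and underwater systems rely on maps of their physical environment. Such a map is a third-order tensor, and sensors reveal only a small part of it. A reconstruction method therefore needs a prior, and its user needs to know how many sensors suffice and where they may be placed.

Chen et al. [1] proposed a self-supervised prior for this task, the tensor attention prior (TAP) of FieldFormer. It passes a Tucker model through an activation function. The core is deliberately larger than the field, and an attention layer computes it from the observations.

The recoverability theorem of [1] leaves two gaps. First, its error bound grows with the number of parameters, which is large by design. Second, it assumes that single entries are sampled uniformly, although radio sensors read whole frequency fibers. The dependence on the sampling pattern is left open in [1, Appendix M]. This raises the question: *How accurately can an over-complete nonlinear Tucker model recover a field, and from which sampling patterns?*

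**Contributions.** We answer this question for bounded activations, which include the tanh and sigmoid recommended in [1].

1. For random entry, fiber or block sensors, Theorem 1 gives a bound that does not involve the size or sparsity of the core. For fixed $\gamma$ and entry sampling, the rate improves from $(I_0^2/m)^{1/4}$ to $(I_0/m)^{1/3}$. The representation error enters with coefficient one, and independent noise leaves no error floor.
2. Theorem 2 gives a lower bound of the same order for every non-adaptive sensor placement. This determines the minimax rate of the norm-bounded class up to constants.
3. Theorem 3 gives a guarantee for every deterministic pattern. It yields a necessary and sufficient condition for consistent recovery, with the optimal modulus.

**Notations:** Calligraphic letters denote tensors, and $I=I_1I_2I_3$. The symbols $\ast$, $\circ$ and $\times_l$ denote the Hadamard, outer and mode-$l$ products, and $\mathbf S_{(l)}$ is the mode-$l$ unfolding of $\mathcal S$. We write $\mathcal S(\mathbf x,\mathbf y,\mathbf z)$ for the trilinear form of $\mathcal S$, and $|\mathbf x|$ for the Euclidean norm. The averages of a tensor over an index set $\Omega$ and over the whole grid are $\operatorname{mean}_\Omega$ and $\operatorname{mean}$. We set
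$$\langle\mathcal A,\mathcal B\rangle_\Omega=\operatorname{mean}_\Omega(\mathcal A\ast\mathcal B),\qquad \|\mathcal A\|_\Omega^2=\langle\mathcal A,\mathcal A\rangle_\Omega,\qquad \|\mathcal A\|_{\rm rms}=\|\mathcal A\|_{\rm F}/\sqrt I .$$
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## II. Problem Statement and Prior Art

### A. Problem Setup

Let $\mathcal X_\natural\in[-1,1]^{I_1\times I_2\times I_3}$ be a fixed field. We observe
$$\mathcal Y=\mathcal O\ast(\mathcal X_\natural+\mathcal N),$$
where $\mathcal N$ is noise and $\mathcal O$ is the indicator of a nonempty set $\Omega$. TAP represents a field as
$$\mathcal X=\varsigma(\mathcal Z),\qquad \mathcal Z=\mathcal S\times_1\mathbf V_1\times_2\mathbf V_2\times_3\mathbf V_3,\tag{1}$$
where $\mathbf V_l\in\mathbb R^{I_l\times N_l}$ and $\varsigma$ acts entrywise. The core $\mathcal S$ is a rearranged attention map computed from $\mathcal Y$.

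Let $\mathbb X_{\rm TAP}$ be the set of TAP outputs with $\|\mathcal S\|_{\rm F}\le\alpha$ and $\|\mathbf V_l\|_{\rm F}\le\beta$. The reconstruction is any
$$\mathcal X^\ast\in\arg\min_{\mathcal X\in\mathbb X_{\rm TAP}}\|\mathcal Y-\mathcal X\|_\Omega .\tag{2}$$
The representation error is $\mathrm{Rep}=\inf_{\mathcal X\in\mathbb X_{\rm TAP}}\|\mathcal X-\mathcal X_\natural\|_{\rm rms}$.

For uniformly sampled entries, Theorem 1 of [1] takes the form
$$\|\mathcal X^\ast-\mathcal X_\natural\|_{\rm rms}\le\sqrt{\frac{I}{|\Omega|}}\,\mathrm{Rep}+\|\mathcal N\|_{\rm rms}+\|\mathcal N\|_\Omega+\widetilde O\Big(\Lambda\Big(\frac d{|\Omega|}\Big)^{1/4}\Big).\tag{3}$$
Here $d=\|\mathcal S\|_0+\sum_lN_lI_l$, $\Lambda=1+\max|\mathcal N|+\alpha\beta^3$, and $\widetilde O$ hides logarithms. The recommended choice $N_l>I_l$ gives $d>\sum_lI_l^2$. When $\varsigma$ and the noise are bounded, $\Lambda$ can be replaced by a constant. All our comparisons grant this improvement.

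### B. Prior Art and Challenges Ahead

**Parameter counts:** Covering numbers underlie (3) and the radio map guarantees in [2], [3]. For structured matrices [4] and sparse Tucker models [5], the faster order $(d/|\Omega|)^{1/2}$ is known up to logarithms, with $d$ the respective parameter count. With over-complete dense factors, such bounds still require $|\Omega|\gg\sum_lI_l^2$.

**Norm bounds:** The tensor max-quasinorm gives a root mean square error of order $(\sum_lI_l/|\Omega|)^{1/4}$ [6]. It constrains every row of the factors, which the Frobenius bounds in (1) do not. Schatten quasi-norm bounds are available for CP factorizations [7] and for matrices with an entrywise nonlinearity [8].

The closest rate is that of Negahban and Wainwright [9]. For non-spiky matrices in a Schatten-$2/3$ ball, they obtain the exponent $1/3$ with a logarithmic factor. Their model is linear, and applying it to an unfolding replaces $\sum_lI_l$ by a product of two side lengths.

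**Deterministic patterns:** Spectral gap conditions suffice for tensor completion [10], [11]. Chatterjee [12] characterized stable recovery of bounded low-rank matrices from dense patterns through graph limits. He asked for a non-asymptotic theory that would also cover sparse patterns and exactly revealed entries. We know of no earlier matching bounds for the class (1), under either random or deterministic sampling.

## III. Proposed Approach

### A. Preliminaries

Throughout, $\varsigma:\mathbb R\to[-1,1]$ is 1-Lipschitz. Any other Lipschitz constant can be absorbed into $\alpha$. For lower bounds we also assume that, for some $\Delta>0$,
$$|\varsigma(t)-\varsigma(0)|\ge\Delta|t|\quad\text{for }|t|\le1.\tag{4}$$
Tanh and sigmoid satisfy these conditions, and their derivatives are 1-Lipschitz.

*Definition 1 (Norm Class):* For $\gamma\ge1$, let $\mathbb T_\gamma$ be the set of fields (1), with a core of any size, such that
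$$\|\mathcal S\|_{\rm F}\|\mathbf V_1\|_{\rm F}\|\mathbf V_2\|_{\rm F}\|\mathbf V_3\|_{\rm F}\le\gamma\sqrt I .$$

Projecting onto the row space of $\mathbf V_l$ shows that $N_l=I_l$ always suffices, so $\mathbb T_\gamma$ is compact. For $\gamma=\max\{1,\alpha\beta^3/\sqrt I\}$ we have $\mathbb X_{\rm TAP}\subset\mathbb T_\gamma$. We use only this inclusion. Thus $\mathbb X_{\rm TAP}$ may be any nonempty, data-dependent subset of $\mathbb T_\gamma$, and the results cover multi-head attention too.

**Normal form:** Rescale the factors so that $\|\mathbf V_l\|_{\rm F}^2\le I_l$ and $\|\mathcal S\|_{\rm F}\le\gamma$. As in the higher-order SVD [13], rotate each mode so that $\mathbf S_{(l)}\mathbf S_{(l)}^{\rm T}$ is diagonal with decreasing entries. Its trace is at most $\gamma^2$, so
$$\mathbf S_{(l)}\mathbf S_{(l)}^{\rm T}=\operatorname{diag}(s_{l,j}^2)_j,\qquad s_{l,j}^2\le\gamma^2/j.\tag{5}$$
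Let $\mathbf v_l(i)$ be row $i$ of $\mathbf V_l$. Define the integer weights
$$w_l(i)=\lceil1+2|\mathbf v_l(i)|^2\rceil,\qquad\mathcal W=w_1\circ w_2\circ w_3.$$
Each $w_l$ has average at most $4$, and hence $\operatorname{mean}\mathcal W\le64$.

*Definition 2 (Sensors):* Fix integers $b_l$ dividing $I_l$, and put $n_l=I_l/b_l$ and $n=n_1+n_2+n_3$. Tile the grid by $n_1n_2n_3$ blocks of size $b_1\times b_2\times b_3$. A sensor reads one block, and $\Omega$ is the union of a set $\Gamma$ of $m$ blocks. Under *random sensing*, $\Gamma$ is drawn uniformly without replacement.

The choice $(b_1,b_2,b_3)=(1,1,1)$ is the model analyzed in [1], and $(1,1,I_3)$ is fiber sampling. An *offset* $o$ is a position within a block. We write $\mathcal A^o$ for the $n_1\times n_2\times n_3$ tensor that collects the entries of $\mathcal A$ at offset $o$. Thus $\operatorname{mean}_\Omega\mathcal A$ is the average over $o$ of $\operatorname{mean}_\Gamma\mathcal A^o$.

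### B. Proposed Randomized Compression

We approximate each field by a random Tucker model with a small core. Fix an integer $r\ge1$, and pad the normal form with zeros so that $N_l>r$. Draw the following independently:

- $\mathbf H_l\in\mathbb R^{r\times(N_l-r)}$ with i.i.d. Gaussian entries of mean zero and variance $1/r$;
- centered Gaussian vectors $\mathbf g_l(i)\in\mathbb R^{2r}$ with covariance $\operatorname{diag}(\min\{j,r\}/r^2)_{j\le2r}$;
- $\mathcal E\in\mathbb R^{2r\times2r\times2r}$ with i.i.d. standard Gaussian entries.

Let $\mathbf A_l$ be the block-diagonal matrix $\operatorname{diag}(\mathbf I_r,\mathbf H_l)$, and set
$$\hat{\mathbf v}_l(i)=\mathbf A_l\mathbf v_l(i)+\mathbf g_l(i),\qquad\hat{\mathcal S}=\mathcal S\times_1\mathbf A_1\times_2\mathbf A_2\times_3\mathbf A_3+\frac\gamma r\mathcal E.\tag{6}$$
Let $\hat{\mathcal Z}$ be the Tucker tensor with this core and these factor rows.

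Discarding the trailing coordinates can leave an entrywise error of order $\gamma/\sqrt r$. Sketching them reduces it to order $\gamma/r$. The same combination of deflation and sketching drives the Hutch++ trace estimator [14]. Perturbing or compressing a model to bound its generalization error follows [15], [16]. The noise profile in (6) is chosen so that the description cost has no logarithm.

To measure this cost, let $\theta$ consist of a $2r\times2r\times2r$ core and $n$ rows in $\mathbb R^{2r}$. These define an $n_1\times n_2\times n_3$ Tucker tensor $\mathcal Z_\theta$. Under the reference law $P$, all coordinates are independent centered Gaussians, with variance $\gamma^2/r^2$ in the core and $1/r$ in the rows. Let $Q_o$ be the law of $\hat{\mathcal S}$ together with the rows used by $\hat{\mathcal Z}^o$.

For any family $Q=(Q_o)$, we write $\mathbb E_Q$ for the average over $o$ of $\mathbb E_{\theta\sim Q_o}$. We write $K(Q)$ for the average of $\mathrm{KL}(Q_o\|P)$.

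## IV. Recoverability Analysis

### A. Random Sensors

For $\delta\in(0,1)$, define
$$\varepsilon=\Big(\frac{\gamma n}m\Big)^{1/3}+\Big(\frac{\gamma^2}m\Big)^{1/4},\qquad\eta=\varepsilon+\sqrt{\frac{\log(2/\delta)}m}.\tag{7}$$

*Definition 3 (Independent Noise):* The noise is *independent with level $\sigma$* if its entries are independent of each other and of $\Omega$, and each satisfies $\mathbb Ee^{\lambda\mathcal N(\mathbf i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

*Lemma 1:* For every field in $\mathbb T_\gamma$ and every entry $\mathbf i$, the compression (6) satisfies
$$\mathbb E\hat{\mathcal Z}(\mathbf i)=\mathcal Z(\mathbf i),\qquad\operatorname{Var}\hat{\mathcal Z}(\mathbf i)\le\frac{12\gamma^2\mathcal W(\mathbf i)}{r^2},\qquad K(Q)\le\frac{r^2}2+rn.$$

*Proof:* See Appendix A. ∎

None of these bounds involves $N_l$. The factors cost $rn$ and the core costs $r^2$, which produces the two terms of $\varepsilon$.

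*Lemma 2:* Let $P$ be any fixed law on a parameter space, and define $K(Q)$ relative to it.

(a) Suppose that jointly measurable random variables $\varphi_o(\theta)$ satisfy $\mathbb Ee^{\varphi_o(\theta)}\le3$ for all $o,\theta$. With probability at least $1-\delta$, every family $Q$ satisfies
$$\mathbb E_Q\varphi\le K(Q)+\log(3/\delta).$$

(b) Let $f_{o,\theta}$ be nonrandom functions from the block grid to $[0,1]$, measurable in $\theta$. Under random sensing, with probability at least $1-\delta$, every family $Q$ satisfies
$$\Big|\sqrt{\mathbb E_Q\operatorname{mean}_\Gamma f}-\sqrt{\mathbb E_Q\operatorname{mean}f}\Big|\le\sqrt{\frac{2(K(Q)+\log(3/\delta))}m}.$$

*Proof:* See Appendix B. ∎

This is the standard PAC-Bayes argument [17], [18], averaged over the offsets. The averaging avoids a union bound over the entries of a block.

*Lemma 3:* Assume random sensing and $\varepsilon\le1$. With probability at least $1-\delta$, every $\mathcal X\in\mathbb T_\gamma$ satisfies
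$$\big|\,\|\mathcal X-\mathcal X_\natural\|_\Omega-\|\mathcal X-\mathcal X_\natural\|_{\rm rms}\big|\le C\eta.\tag{8}$$
If $\varsigma'$ is 1-Lipschitz and the noise is independent with level $\sigma$, the event can be chosen so that also
$$|\langle\mathcal N,\mathcal X-\mathcal X_\natural\rangle_\Omega|\le C\sigma\eta\,\big(\|\mathcal X-\mathcal X_\natural\|_\Omega+\eta\big).\tag{9}$$

*Proof:* See Appendix C. ∎

Both bounds are uniform over $\mathbb T_\gamma$. They therefore apply when attention selects the core and its support after seeing the data.

*Theorem 1 (Recoverability):* Assume random sensing, and let $\mathcal X^\ast$ be any solution of (2).

(a) For arbitrary noise, which may depend on $\Omega$, with probability at least $1-\delta$,
$$\|\mathcal X^\ast-\mathcal X_\natural\|_{\rm rms}\le\mathrm{Rep}+2\|\mathcal N\|_\Omega+C\eta.$$

(b) If $\varsigma'$ is 1-Lipschitz and the noise is independent with level $\sigma$, then with probability at least $1-\delta$,
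$$\|\mathcal X^\ast-\mathcal X_\natural\|_{\rm rms}\le\mathrm{Rep}+C(1+\sigma)\eta.$$

*Proof:* See Appendix D. ∎

Compared with (3), the parameter count and the factor $\sqrt{I/|\Omega|}$ have disappeared. For fiber sampling, $n=I_1+I_2+1$. At fixed $\gamma$, the number of sensors needed thus does not depend on the number of frequencies.

*Theorem 2 (Optimality):* Assume (4), $\mathcal N=0$ and $2m\le n_1n_2n_3$. Let $\Gamma$ be any fixed or random set of at most $m$ blocks whose law does not depend on the field. Every estimator $\check{\mathcal X}$ satisfies
$$\sup_{\mathcal X_\natural\in\mathbb T_\gamma}\mathbb E\|\check{\mathcal X}-\mathcal X_\natural\|_{\rm rms}^2\ge c\Delta^2\min\{1,\varepsilon^2\}.$$

*Proof:* See Appendix E. ∎

For the matching upper bound, minimize (2) over all of $\mathbb T_\gamma$ and integrate the tail in Theorem 1, using $1/m\le\varepsilon^2$. For tanh or sigmoid, with no noise or with Gaussian noise of level at most one, the minimax mean squared error is therefore
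$$\Theta\Big(\min\Big\{1,\ \Big(\frac{\gamma n}m\Big)^{2/3}+\frac\gamma{\sqrt m}\Big\}\Big).$$
This holds for all $\gamma\ge1$, all grid and block shapes, and all $m\le n_1n_2n_3/2$. Random placement is optimal in order.

### B. Arbitrary Sampling Patterns

We now let $\Omega$ be any nonempty proper subset of the grid.

*Definition 4 (Boxes):* A *box* is a product $B=B_1\times B_2\times B_3$ of arbitrary index subsets, which need not be intervals. Its volume is $\operatorname{vol}B=|B|/I$. Let $\mu_\Omega$ be the largest volume of a box disjoint from $\Omega$. For $\mu\in(0,1)$, let
$$\kappa(\mu)=\min_{\operatorname{vol}B>\mu}\frac{|\Omega\cap B|}{|\Omega|\operatorname{vol}B}.$$

Thus $\kappa(\mu)$ measures how badly a large box can be undersampled. It is positive exactly when $\mu\ge\mu_\Omega$.

*Definition 5 (Ambiguity):* Let $\operatorname{Amb}(\Omega)$ be the largest value of $\|\mathcal X-\mathcal X'\|_{\rm rms}$ over pairs in $\mathbb T_\gamma$ that agree on $\Omega$.

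The best worst-case error from noiseless data lies between $\operatorname{Amb}(\Omega)/2$ and $\operatorname{Amb}(\Omega)$.

*Lemma 4:* For $\mu_\Omega\le\mu<1$ and all $\mathcal X,\mathcal X'\in\mathbb T_\gamma$,
$$\|\mathcal X-\mathcal X'\|_{\rm rms}\le\frac{\|\mathcal X-\mathcal X'\|_\Omega}{\sqrt{\kappa(\mu)}}+\frac{C\gamma}{\sqrt{\log(1/\mu)}}.$$

*Proof:* See Appendix F. ∎

The proof partitions the grid into boxes, as in [12]. There the approximation holds in mean square, so its error could concentrate on a sparse pattern. Here (5) bounds the oscillation at every entry of a box, so one sample per box is enough.

*Theorem 3 (Recoverability from Any Pattern):*

(a) For every $\mu\in[\mu_\Omega,1)$, arbitrary noise and every $\tilde{\mathcal X}\in\mathbb X_{\rm TAP}$, each solution of (2) satisfies
$$\|\mathcal X^\ast-\mathcal X_\natural\|_{\rm rms}\le\|\tilde{\mathcal X}-\mathcal X_\natural\|_{\rm rms}+\frac{2\big(\|\tilde{\mathcal X}-\mathcal X_\natural\|_\Omega+\|\mathcal N\|_\Omega\big)}{\sqrt{\kappa(\mu)}}+\frac{C\gamma}{\sqrt{\log(1/\mu)}}.$$

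(b) Under (4),
$$\Delta\sqrt{\mu_\Omega}\le\operatorname{Amb}(\Omega)\le C\min\Big\{1,\frac\gamma{\sqrt{\log(1/\mu_\Omega)}}\Big\}.\tag{10}$$
In particular, for fixed $\gamma$, a sequence of patterns allows uniformly consistent noiseless recovery over $\mathbb T_\gamma$ if and only if $\mu_\Omega\to0$.

(c) Under (4), both sides of (10) are sharp in order. Complements of boxes have $\operatorname{Amb}(\Omega)\le2\sqrt{\mu_\Omega}$. There is also a sequence of patterns with $\mu_\Omega\to0$ such that, for every $\gamma\ge1$,
$$\operatorname{Amb}(\Omega)\ge c\Delta\min\Big\{1,\frac{\gamma}{\sqrt{\log(1/\mu_\Omega)}}\Big\}.$$

*Proof:* See Appendix G. ∎

This quantifies the concern in [1, Appendix M] about missing blocks. In the noiseless case, large missing boxes are the only obstruction to consistency.

## V. Discussions

**Comparison of rates:** Consider entry sampling on a cubic grid of side $I_0$, with $N_l\ge I_0$, fixed $\gamma$, no noise and $\mathrm{Rep}=0$. The first two rows below use $d\ge3I_0^2$ and omit logarithms.

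| Analysis | Root mean square error | Samples needed |
|---|---|---|
| [1, Theorem 1] | $(I_0^2/m)^{1/4}$ | $m\gg I_0^2$ |
| Parameter counts as in [4], [5] | $(I_0^2/m)^{1/2}$ | $m\gg I_0^2$ |
| Theorems 1 and 2 | $(I_0/m)^{1/3}$ | $m\gg I_0$ |

The third rate is smaller than the second for every $m\le I_0^3$. The gain in sample size persists whenever $\gamma\ll I_0$.

For larger $\gamma$, a parameter count can be the better bound. Suppose that a data-independent set containing $\mathbb X_{\rm TAP}$ has a Frobenius $\tau$-net of size $\mathsf N$ with entries in $[-1,1]$. Under entry sampling, apply Lemma 2(b) with $P$ uniform on the net. This replaces the right side of (8), for $\mathcal X\in\mathbb X_{\rm TAP}$, by
$$2\tau/\sqrt m+2\sqrt{2\log(3\mathsf N/\delta)/m}.$$
So the exponent $1/4$ in (3) improves to $1/2$ in that regime too.

**Role of the core:** When $\gamma n\le m$, the fields that force the first term of $\varepsilon$ have at most $(12\gamma^2m/n)^{1/3}$ nonzero core entries (Appendix E). A sparsity constraint above this level cannot improve that term.

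The Frobenius bound on the core is essential in Theorem 3. With $a=1$, the matrices in Appendix G have max-norm at most $9/8$ and root mean square at least $1/8$. Yet they vanish on patterns with $\mu_\Omega\to0$. The box criterion is therefore false for max-norm balls.

**Low-rank fields:** Let $\varsigma$ clip its argument to $[-1,1]$. By choosing orthonormal factors, $\mathbb T_\gamma$ contains every tensor with entries in $[-1,1]$ and multilinear rank $(k_1,k_2,k_3)$, provided that $k_1k_2k_3\le\gamma^2$. Taking $I_3=1$, Lemma 4 and Theorem 3(b) give a non-asymptotic criterion of the kind requested in [12].

**Scope:** Unlike [1], we require a bounded activation. Some such condition is necessary. With the identity activation and zero data, a spike of height $\gamma\sqrt I$ at one unobserved entry minimizes the loss over the norm class and has error $\gamma$.

The lower bounds concern $\mathbb T_\gamma$, not the outputs of a particular attention layer. As in [1], the upper bounds concern global minimizers. We do not claim optimal dependence on $\sigma\gg1$, or optimality when more than half of the grid is observed. The constants are not tuned for small grids.

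## VI. Conclusion and Future Directions

We determined the minimax rate of the norm-bounded nonlinear Tucker class under entry, fiber and block sensing, and showed that the same upper bound holds for FieldFormer. We also characterized the deterministic patterns that allow consistent recovery. It remains open whether adaptive sensor placement improves the rate, and whether a polynomial-time algorithm attains it.

## Appendix

### A. Proof of Lemma 1

Fix an entry and suppress its indices. Put $\mathbf u_l=\mathbf A_l^{\rm T}\hat{\mathbf v}_l$. These three vectors are independent, and
$$\hat{\mathcal Z}=\mathcal S(\mathbf u_1,\mathbf u_2,\mathbf u_3)+\frac\gamma r\mathcal E(\hat{\mathbf v}_1,\hat{\mathbf v}_2,\hat{\mathbf v}_3).\tag{11}$$
Since $\mathbb E\mathbf A_l^{\rm T}\mathbf A_l=\mathbf I$, we have $\mathbb E\mathbf u_l=\mathbf v_l$. Hence $\mathbb E\hat{\mathcal Z}=\mathcal Z$.

*Variance.* For fixed $\mathbf x$, the vector $\mathbf H_l^{\rm T}\mathbf H_l\mathbf x$ has covariance $(|\mathbf x|^2\mathbf I+\mathbf x\mathbf x^{\rm T})/r\preceq2|\mathbf x|^2\mathbf I/r$. The vector $\mathbf A_l^{\rm T}\mathbf g_l$ is uncorrelated with $\mathbf A_l^{\rm T}\mathbf A_l\mathbf v_l$, and its covariance is $\operatorname{diag}(\min\{j,r\}/r^2)_{j\le N_l}$. Therefore
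$$\mathbf C_l:=\operatorname{Cov}(\mathbf u_l)\preceq w_l\operatorname{diag}(\min\{j,r\}/r^2)_j\preceq(w_l/r)\mathbf I.$$

The variance of the first term of (11) is the quadratic form of
$$\bigotimes_l(\mathbf v_l\mathbf v_l^{\rm T}+\mathbf C_l)-\bigotimes_l\mathbf v_l\mathbf v_l^{\rm T}$$
at $\operatorname{vec}\mathcal S$. It expands into seven terms, which we bound using $|\mathbf v_l|^2\le w_l/2$.

Consider first the term containing only $\mathbf C_1$. It equals $\mathbf y^{\rm T}\mathbf C_1\mathbf y$, where $\mathbf y=\mathcal S(\cdot,\mathbf v_2,\mathbf v_3)$. By (5), the matrix $\operatorname{diag}(\sqrt j)\,\mathbf S_{(1)}$ has orthogonal rows of length at most $\gamma$. Thus
$$\mathbf y^{\rm T}\mathbf C_1\mathbf y\le\frac{w_1}{r^2}\sum_jjy_j^2\le\frac{w_1\gamma^2|\mathbf v_2|^2|\mathbf v_3|^2}{r^2}\le\frac{\gamma^2\mathcal W}{4r^2}.$$
The other two terms with one covariance obey the same bound. By operator norms, each of the three terms with two covariances is at most $\gamma^2\mathcal W/(2r^2)$, and the last term is at most $\gamma^2\mathcal W/r^3$. The total is at most $\frac{13}4\gamma^2\mathcal W/r^2$.

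The second term of (11) is uncorrelated with the first. Since $\mathbb E|\hat{\mathbf v}_l|^2\le|\mathbf v_l|^2+2\le2w_l$, its variance is at most $8\gamma^2\mathcal W/r^2$. This proves the variance bound.

*Divergence.* Given the $\mathbf H_l$, the law $Q_o$ is a product of Gaussians. The core contributes
$$\frac{r^2}{2\gamma^2}\|\mathcal S\times_1\mathbf A_1\times_2\mathbf A_2\times_3\mathbf A_3\|_{\rm F}^2$$
to the divergence from $P$. Its expectation is at most $r^2/2$. A row $\mathbf v$ of mode $l$ contributes
$$\frac12\sum_{j\le r}\Big(\frac jr-1+\log\frac rj\Big)+\frac r2|\mathbf A_l\mathbf v|^2\le\frac r2\big(1+|\mathbf A_l\mathbf v|^2\big),$$
because $r^r/r!\le e^r$. The expectation of the right side is $r(1+|\mathbf v|^2)/2$.

By convexity, $\mathrm{KL}(Q_o\|P)$ is at most the sum of these expectations. Each row of mode $l$ belongs to a fraction $1/b_l$ of the offsets. Hence
$$K(Q)\le\frac{r^2}2+\frac r2\sum_l\frac{I_l+\|\mathbf V_l\|_{\rm F}^2}{b_l}\le\frac{r^2}2+rn.\qquad∎$$

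### B. Proof of Lemma 2

(a) The variational inequality for relative entropy gives
$$\mathbb E_{Q_o}\varphi_o\le\mathrm{KL}(Q_o\|P)+\log\int e^{\varphi_o}\,dP.$$
Average over $o$ and use the concavity of the logarithm. This yields $\mathbb E_Q\varphi\le K(Q)+\log U$, where $U$ is the average of $\int e^{\varphi_o}dP$. The variable $U$ does not depend on $Q$, and $\mathbb EU\le3$. Markov's inequality finishes the proof.

(b) Fix $o$ and $\theta$, and put $\hat p=\operatorname{mean}_\Gamma f$ and $p=\operatorname{mean}f$. For sampling without replacement from values in $[0,1]$, Theorems 1 and 4 of [19] give
$$\Pr(\hat p\ge q)\le e^{-m\operatorname{kl}(q,p)}\quad(q\ge p),$$
and the corresponding lower tail bound. Here $\operatorname{kl}$ is the binary relative entropy.

Relative entropy dominates the squared Hellinger distance, so $\operatorname{kl}(q,p)\ge h(q,p):=(\sqrt q-\sqrt p)^2$. Thus $\Pr(mh(\hat p,p)\ge s)\le2e^{-s}$, and
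$$\mathbb Ee^{mh(\hat p,p)/2}\le1+\int_0^\infty e^{-s/2}\,ds=3.$$
Apply (a) with $\varphi=mh(\hat p,p)/2$. Since $h$ is jointly convex, $h(\mathbb E_Q\hat p,\mathbb E_Qp)\le\mathbb E_Qh(\hat p,p)$, and the claim follows. ∎

### C. Proof of Lemma 3

Take $r=\lceil\gamma/\varepsilon\rceil$. Since $\varepsilon\le1\le\gamma$, we have $\gamma/\varepsilon\le r\le2\gamma/\varepsilon$. By (7),
$$\gamma/r\le\varepsilon,\qquad r^2+3rn+\log(12/\delta)\le Cm\eta^2.\tag{12}$$
We apply Lemma 2 at most four times, each with failure probability $\delta/4$. Each resulting event holds for all families $Q$, and hence for all $\mathcal X\in\mathbb T_\gamma$.

*Step 1: the weights.* Define $\mathcal G=\min\{1,3\gamma^2\mathcal W/r^2\}$ entrywise. Then $\operatorname{mean}\mathcal G\le192\varepsilon^2$.

The tensor $\mathcal G^o$ is a fixed function of a list of $n$ positive integer weights. Give such a list $(k_1,\dots,k_n)$ the reference probability $P'=2^{-\sum_jk_j}$. Let $Q'_o$ be the point mass at the weights of $\mathcal X$ for offset $o$. Since each $w_l$ has average at most $4$, we have $K(Q')\le4n\log2\le3n$. Lemma 2(b) and (12) give
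$$\operatorname{mean}_\Omega\mathcal G\le C\eta^2.\tag{13}$$

*Step 2: proof of (8).* Let $\hat{\mathcal X}=\varsigma(\hat{\mathcal Z})$, and let $\hat{\mathbb E}$ denote expectation over the compression alone. Lemma 1 and the assumptions on $\varsigma$ give $\hat{\mathbb E}(\hat{\mathcal X}-\mathcal X)^2\le4\mathcal G$ entrywise. Therefore
$$\hat{\mathbb E}\|\hat{\mathcal X}-\mathcal X\|_\Omega^2\le C\eta^2,\qquad\hat{\mathbb E}\|\hat{\mathcal X}-\mathcal X\|_{\rm rms}^2\le C\eta^2.\tag{14}$$
Apply Lemma 2(b) with the Gaussian law $P$ and $f_{o,\theta}=(\varsigma(\mathcal Z_\theta)-\mathcal X_\natural^o)^2/4$. By Lemma 1 and (12),
$$\Big|\big(\hat{\mathbb E}\|\hat{\mathcal X}-\mathcal X_\natural\|_\Omega^2\big)^{1/2}-\big(\hat{\mathbb E}\|\hat{\mathcal X}-\mathcal X_\natural\|_{\rm rms}^2\big)^{1/2}\Big|\le C\eta.$$
Minkowski's inequality and (14) now yield (8).

*Step 3: noise against the compressed field.* We may assume $\sigma>0$. Put $\mathcal D=\varsigma(\mathcal Z_\theta)-\mathcal X_\natural^o$ and
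$$\zeta_o(\theta)=\frac{\sum_\Gamma\mathcal N^o\ast\mathcal D}{\sigma\big(\sum_\Gamma\mathcal D^2\big)^{1/2}},$$
with $0/0=0$. Given $\Gamma$, this variable is sub-Gaussian with level one. For an independent standard Gaussian $g$,
$$\mathbb Ee^{\zeta^2/4}=\mathbb Ee^{g\zeta/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Lemma 2(a) thus gives $\mathbb E_Q\zeta^2\le Cm\eta^2$. By Cauchy–Schwarz and (14),
$$|\langle\mathcal N,\hat{\mathbb E}\hat{\mathcal X}-\mathcal X_\natural\rangle_\Omega|\le\sigma\Big(\frac{\mathbb E_Q\zeta^2}m\Big)^{1/2}\big(\hat{\mathbb E}\|\hat{\mathcal X}-\mathcal X_\natural\|_\Omega^2\big)^{1/2}\le C\sigma\eta\big(\|\mathcal X-\mathcal X_\natural\|_\Omega+\eta\big).\tag{15}$$

*Step 4: noise against the bias.* The compression is unbiased and $\varsigma'$ is 1-Lipschitz. Taylor's formula therefore gives, entrywise,
$$|\hat{\mathbb E}\hat{\mathcal X}-\mathcal X|\le\min\{2,\tfrac12\operatorname{Var}\hat{\mathcal Z}\}\le2\mathcal G.$$
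For a noise entry $\xi$, we have $\mathbb Ee^{|\xi|/\sigma}\le2\sqrt e$. For $t\in[0,1]$, convexity gives
$$\mathbb Ee^{t|\xi|/\sigma}\le1+t(2\sqrt e-1)\le e^{3t}.$$
So Lemma 2(a) applies with the law $P'$ and $\varphi_o=\sum_\Gamma\mathcal G^o\ast(|\mathcal N^o|/\sigma-3)$. Together with (12) and (13), it gives
$$|\langle\mathcal N,\hat{\mathbb E}\hat{\mathcal X}-\mathcal X\rangle_\Omega|\le2\sigma\Big(3\operatorname{mean}_\Omega\mathcal G+\frac{3n+\log(12/\delta)}m\Big)\le C\sigma\eta^2.$$
Combining this with (15) proves (9). ∎

### D. Proof of Theorem 1

The error never exceeds $2$, so we may assume $\varepsilon\le1$. Work on the event of Lemma 3. For any $\tilde{\mathcal X}\in\mathbb X_{\rm TAP}$, put
$$x=\|\mathcal X^\ast-\mathcal X_\natural\|_\Omega,\qquad y=\|\tilde{\mathcal X}-\mathcal X_\natural\|_\Omega.$$

In case (a), optimality of $\mathcal X^\ast$ and the triangle inequality give $x\le y+2\|\mathcal N\|_\Omega$.

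In case (b), expanding the optimality inequality and using (9) gives
$$x^2-y^2\le2\langle\mathcal N,\mathcal X^\ast-\tilde{\mathcal X}\rangle_\Omega\le C\sigma\eta(x+y)+C\sigma\eta^2.$$
For nonnegative numbers, $x^2-y^2\le a(x+y)+b^2$ implies $x\le y+a+b$. Hence $x\le y+C(1+\sigma)\eta$.

In both cases, apply (8) to $\mathcal X^\ast$ and to $\tilde{\mathcal X}$, and take the infimum over $\tilde{\mathcal X}$. ∎

### E. Proof of Theorem 2

We use the standard device of hiding independent bits in unobserved cells. It suffices to consider fields that are constant on blocks. Repeating each row of $\mathbf V_l$ exactly $b_l$ times preserves the condition in Definition 1, so we may work on the $n_1\times n_2\times n_3$ grid.

We need one elementary fact. Let $a_l$ be positive integers and $1\le x\le\prod_la_l$. Then there are integers $1\le c_l\le a_l$ with product in $[x,2x]$, and others with product in $[x/2,x]$. Indeed, start from all ones and increase one coordinate at a time by one. Each step at most doubles the product.

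*A family of fields.* In mode $l$, choose $L_l\le n_l$ disjoint groups of $\lfloor n_l/L_l\rfloor$ indices. They form $L=L_1L_2L_3$ cells, each of relative volume at least $1/(8L)$. If $L\ge2m$, then $\Gamma$ always misses at least half of the cells.

Fix integers $1\le R_l\le L_l$, and put $R=R_1R_2R_3$. By averaging, there is a choice of $R_l$ groups in each mode such that $\Gamma$ misses at least $R/2$ of the resulting cells in expectation. Let $\mathcal Z$ equal an independent fair bit on each of these $R$ cells, and zero elsewhere.

Given the data, the bit of a missed cell is still fair. By (4), any estimator of $\varsigma(\mathcal Z)$ has conditional mean squared error at least $\Delta^2/4$ at each entry of that cell. Its Bayes risk is therefore at least
$$\frac{\Delta^2R}{64L}.\tag{16}$$
We now give two choices for which all these fields lie in $\mathbb T_\gamma$.

*Bits in the core.* Choose $L\in[2m,4m]$ and $R\in[x/2,x]$, where $x=\min\{L,\gamma\sqrt L\}$. Use the bits as the core and the group indicators as the factor columns. The squared product of the norms is at most
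$$R\prod_l\frac{R_ln_l}{L_l}=\frac{R^2}L\,n_1n_2n_3\le\gamma^2n_1n_2n_3.$$
Moreover, $R/L\ge\frac14\min\{1,\gamma/\sqrt m\}$.

*Bits in a factor.* By symmetry, assume that $n_1\ge n/3$. Set $L_1=R_1=n_1$. Choose
$$L'=L_2L_3\in[x,2x],\qquad x=\max\{1,2m/n_1\}\le n_2n_3,$$
so that $L\ge2m$. Then choose
$$R'=R_2R_3\in[y/2,y],\qquad y=\min\{L',(\gamma^2L')^{1/3}\}.$$

Let $\mathbf V_1\in\{0,1\}^{n_1\times R'}$ hold the bits, with one column for each pair of chosen groups in modes 2 and 3. Let $\mathbf V_2$ and $\mathbf V_3$ hold the group indicators. The core has $R'$ entries equal to one, which link each column of $\mathbf V_1$ to its pair, and all other entries zero. The squared product of the norms is at most
$$R'\cdot n_1R'\cdot\frac{n_2n_3R'}{L'}\le\gamma^2n_1n_2n_3.$$
Also $\gamma/L'\ge\min\{1/2,\gamma n/(12m)\}$, and so
$$\frac RL=\frac{R'}{L'}\ge\frac12\min\{1,(\gamma/L')^{2/3}\}\ge c\min\{1,(\gamma n/m)^{2/3}\}.$$
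If $\gamma n\le m$, then $L'\le12m/n$, which gives the sparsity bound quoted in Section V.

Inserting the better of the two choices into (16) proves the theorem. ∎

### F. Proof of Lemma 4

Set $r=\lfloor\log(1/\mu)/15\rfloor$. If $r=0$, the claim follows from $\|\mathcal X-\mathcal X'\|_{\rm rms}\le2$. Otherwise $r\ge\log(1/\mu)/30$. Put both fields in normal form, padded so that $N_l>r$.

*Step 1: labels.* The ellipsoid
$$\mathsf E=\Big\{\mathbf x\in\mathbb R^r:\sum_jx_j^2/j\le1/r\Big\}$$
lies in the unit ball. The volume of the ball is $(r^r/r!)^{1/2}\le e^{r/2}$ times that of $\mathsf E$. Take a maximal set of points in the ball whose translates of $\mathsf E/2$ are disjoint. These translates lie in the ball of radius $3/2$, so there are at most $3^re^{r/2}\le5^r$ of them. The translates of $\mathsf E$ at the same points cover the unit ball.

Call an index $i$ of mode $l$ *heavy* if $w_l(i)>r$. At most a fraction $4/r$ of the indices are heavy. For every other index, put $\bar{\mathbf v}_l(i)=\mathbf v_l(i)/\sqrt{w_l(i)}$, which has length at most one. Label the index by $w_l(i)$ and by one translate of $\mathsf E$ containing the first $r$ coordinates of $\bar{\mathbf v}_l(i)$. There are at most $r5^r\le10^r$ labels.

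*Step 2: oscillation.* Let $\mathbf x$ be the difference of two vectors $\bar{\mathbf v}_l(i)$ with the same label. Its first $r$ coordinates lie in $2\mathsf E$, and $|\mathbf x|\le2$. By (5),
$$|\mathbf S_{(l)}^{\rm T}\mathbf x|^2\le\gamma^2\Big(\sum_{j\le r}\frac{x_j^2}j+\frac{|\mathbf x|^2}r\Big)\le\frac{8\gamma^2}r.$$
We have $\mathcal Z=\sqrt{\mathcal W}\,\mathcal S(\bar{\mathbf v}_1,\bar{\mathbf v}_2,\bar{\mathbf v}_3)$, and $\mathcal W$ is constant on a product of label classes. Changing one index at a time shows that $\mathcal Z$, and hence $\mathcal X$, varies there by at most $9\gamma\sqrt{\mathcal W/r}$.

*Step 3: a common partition.* Intersect the label classes of $\mathcal X$ and $\mathcal X'$. This gives at most $10^{6r}$ disjoint boxes. On each of them, $\mathcal F=\mathcal X-\mathcal X'$ varies by at most the value there of
$$\mathcal D=9\gamma\big(\sqrt{\mathcal W}+\sqrt{\mathcal W'}\big)/\sqrt r,\qquad\text{and}\qquad\|\mathcal D\|_{\rm rms}\le144\gamma/\sqrt r.$$

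Call one of these boxes *large* if its volume exceeds $\mu$. An entry outside the large boxes either has a heavy index or lies in a small box. Such entries have total volume at most
$$24/r+10^{6r}\mu\le24/r+e^{-r}\le25/r.$$
Since $|\mathcal F|\le2$, they contribute at most $10/\sqrt r$ to $\|\mathcal F\|_{\rm rms}$.

Each large box $B$ meets $\Omega$. Put $f_B=\min_{\Omega\cap B}|\mathcal F|$. Then $|\mathcal F|\le f_B+\mathcal D$ throughout $B$, and
$$\sum_{B\text{ large}}f_B^2\operatorname{vol}B\le\frac1{\kappa(\mu)}\sum_{B\text{ large}}\frac{|\Omega\cap B|}{|\Omega|}f_B^2\le\frac{\|\mathcal F\|_\Omega^2}{\kappa(\mu)}.$$
The triangle inequality gives
$$\|\mathcal F\|_{\rm rms}\le\kappa(\mu)^{-1/2}\|\mathcal F\|_\Omega+(144\gamma+10)/\sqrt r.$$
Since $\gamma\ge1$, this proves the lemma. ∎

### G. Proof of Theorem 3

(a) By optimality,
$$\|\mathcal X^\ast-\tilde{\mathcal X}\|_\Omega\le2\|\mathcal Y-\tilde{\mathcal X}\|_\Omega\le2\big(\|\tilde{\mathcal X}-\mathcal X_\natural\|_\Omega+\|\mathcal N\|_\Omega\big).$$
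Apply Lemma 4 to the pair $\mathcal X^\ast,\tilde{\mathcal X}$, and add $\|\tilde{\mathcal X}-\mathcal X_\natural\|_{\rm rms}$.

(b) The upper bound follows from Lemma 4 with $\mu=\mu_\Omega$, together with $\operatorname{Amb}(\Omega)\le2$.

For the lower bound, let $B$ be a largest box disjoint from $\Omega$. Its indicator $\mathbf 1_B$ has rank one, with product of norms $\sqrt{|B|}\le\gamma\sqrt I$. The fields $\varsigma(\mathbf 1_B)$ and $\varsigma(0)$ agree on $\Omega$. By (4), their distance is at least $\Delta\sqrt{\mu_\Omega}$.

(c) If $\Omega$ is the complement of a box, two fields that agree on $\Omega$ differ only on that box, and by at most $2$. This proves the first claim.

For the second, we use the following case of the theorem of Frankl and Rödl [20, Theorem 1.4]. There is an absolute $c_0>0$ with this property. If $8$ divides $q$, and two families $\mathbb F,\mathbb F'$ of subsets of $\{1,\dots,q\}$ satisfy $|F\cap F'|\ne q/8$ for all $F\in\mathbb F$ and $F'\in\mathbb F'$, then
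$$|\mathbb F|\,|\mathbb F'|\le(4-c_0)^q.$$

Let $I_1=I_2=2^q$, with both modes indexed by the subsets of $\{1,\dots,q\}$, and let $I_3$ be arbitrary. Take
$$\Omega=\{(F,F',k):|F\cap F'|=q/8\}.$$
The theorem gives $\mu_\Omega\le(1-c_0/4)^q$. Hence $\mu_\Omega\to0$ as $q\to\infty$, and $q+1\le C\log(1/\mu_\Omega)$.

Now set
$$\mathcal Z(F,F',k)=a\Big(\frac{|F\cap F'|}q-\frac18\Big),\qquad a=\min\Big\{1,\frac\gamma{2\sqrt{q+1}}\Big\}.$$
To factor $\mathcal Z$, give $\mathbf V_1$ and $\mathbf V_2$ the rows $(\mathbf 1_F/\sqrt q,\,1)$. Let $\mathbf V_3$ be a column of ones, and take the core $a\operatorname{diag}(1,\dots,1,-1/8)$. The product of the norms is at most $2a\sqrt{q+1}\sqrt I\le\gamma\sqrt I$, so $\varsigma(\mathcal Z)\in\mathbb T_\gamma$.

The tensor $\mathcal Z$ vanishes on $\Omega$ and has entries in $[-1,1]$. Its mean is $a/8$, since $|F\cap F'|$ has mean $q/4$. By (4),
$$\operatorname{Amb}(\Omega)\ge\|\varsigma(\mathcal Z)-\varsigma(0)\|_{\rm rms}\ge\frac{\Delta a}8\ge c\Delta\min\Big\{1,\frac\gamma{\sqrt{\log(1/\mu_\Omega)}}\Big\}.\qquad∎$$
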